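# Adversarial Training Learns Optimal Sparse Representations Jointly, but Not Task by Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Zhang, Vodrahalli, Kawaguchi and Zou (2021) explain why adversarial training helps transfer learning by training one robust classifier per source task and extracting a representation by SVD. We determine how far this approach can go when the tasks are sparse.

Consider $T$ tasks with $n$ samples each, whose $s$-sparse means span an $r$-dimensional subspace of $\mathbb R^p$, with $p$ polynomially larger than $T$ and $rs$. On one explicit instance, every per-task learner that treats coordinates symmetrically has squared subspace error at least of order $\min\{1,\frac{rs}{n}\log(1+\frac{pr}{sT})\}$. This covers all $\ell_q$ attacks at all radii, and a tuned $\ell_\infty$ attack attains the bound. In particular, the sparse guarantee of Deng et al. does not hold for their algorithm.

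We then show that the same attack, applied jointly to a shared representation and at a much smaller radius, does better than that guarantee. For bounded $r$ it attains the minimax rate $s\log p/(nT)$.

## 1 Introduction

In fixed-feature transfer learning, a representation is learned on source tasks and frozen, and a small classifier is fitted on top of it for a target task. Adversarially trained representations often transfer better than standard ones (Salman et al., 2020; Utrera et al., 2021).

Deng et al. (2021) proposed a linear model for this effect. They train a robust classifier on each source task and keep the leading singular vectors of these classifiers. For sparse tasks, they argue that $\ell_\infty$ attacks remove irrelevant features, which replaces the dimension $p$ by $s^2$ in the error bound. They give no lower bound for sparse tasks. This leaves open how much adversarial training can gain, and whether another attack or loss would gain more.

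Our **first contribution** is a sharp answer for their pipeline. We prove a lower bound for all symmetric per-task learners, with no assumption of convexity, smoothness or boundedness, and we show that $\ell_\infty$-adversarial training attains it. The optimal error depends only logarithmically on $T$ until $T\approx pr/s$. Beyond that point, the optimal rate is that of standard training. The lower bound also contradicts Theorem 2 of Deng et al., as stated in their June 2021 arXiv version.

Our **second contribution** is to show that adversarial training escapes this barrier when the tasks share the representation during training. For bounded rank, joint $\ell_\infty$-adversarial training is minimax optimal. Its squared error can be smaller than that of every symmetric task-by-task method by a factor of order $T$.

The table gives the squared errors, under the conditions of the respective theorems.

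| Method | Squared subspace error |
|---|---|
| Standard training and SVD (Deng et al.) | at most $r^2p/(nT)$ |
| Claimed for task-by-task $\ell_\infty$ training (Deng et al.) | at most $r^2\big(\frac1n+\frac{s^2}{nT}\big)\log^2p$ |
| Best symmetric task-by-task method (Theorems 1 and 2) | $\frac{rs}{n}\log\big(1+\frac{pr}{sT}\big)$ |
| Joint $\ell_\infty$ training (Theorem 3) | at most $\frac{r^2}{nT}\min\{s\log p+T,\ rs\log p\}$ |
| Any estimator (Proposition 1) | at least $r^2s\log p/(nT)$ |

**Related Work.** For a single regression task, $\ell_\infty$-adversarial training behaves like the lasso and is nearly minimax (Ribeiro et al., 2023; Xie and Huo, 2024). Xing et al. (2024) show that robustness from pre-training can be inherited downstream. Rates for dense shared subspaces were developed by Tripuraneni et al. (2021) and sharpened most recently by Cai, Chakraborty and Kpotufe (2026), whose optimal estimators apply spectral aggregation to per-task statistics. We show that under sparsity, symmetric statistics followed by SVD cannot be optimal.

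The closest ideas to our lower bound concern bias. Lee et al. (2017) observe that averaging lasso estimates does not remove their bias. Derumigny and Schmidt-Hieber (2023) prove bias–variance lower bounds for sparse means by a change of measure. We use a conditional change of measure, because SVD is nonlinear and its weights depend on all the data. Lower bounds from invariance appear in Ng (2004). Feldman (2023) analyzes PCA after entrywise transformations, whereas our learners need not act entrywise.

Minimax rates for sparse subspaces are known from sparse PCA and sparse SVD (Vu and Lei, 2013; Cai, Ma and Wu, 2013; Yang et al., 2016), where they are attained by explicit feature selection. Our Proposition 1 adapts the bound of Vu and Lei and serves only as a benchmark. The new content of Theorem 3 is that the adversarial objective itself reaches this benchmark.

## 2 Preliminaries and model setup

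**Notation.** For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. We write $\sigma_r$ for the $r$-th singular value, $\mathbb O_{p\times r}$ for the $p\times r$ matrices with orthonormal columns, and $\bar v=v/\|v\|$. We fix $\kappa\in(0,1/2]$ and $\theta\in(0,1)$. All constants, including those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on these two numbers.

**Data generating processes.** We use the model of Deng et al. Each of $T\ge2r$ independent source tasks has a data set $S_t$ of $n$ independent samples
$$x=y\mu_t+\eta,\qquad y\in\{-1,1\},\qquad \mu_t=Ba_t,\qquad B\in\mathbb O_{p\times r}.$$
The noise is independent of $y$ and satisfies $\mathbb E e^{\langle v,\eta\rangle}\le e^{\|v\|^2/2}$ for all $v$. *Gaussian noise* means $\eta\sim\mathcal N(0,I_p)$. Let $z_t$ be the average of $yx$ over $S_t$, and put
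$$Z=[z_1,\dots,z_T],\qquad M=[\mu_1,\dots,\mu_T],\qquad \bar M=[\bar\mu_1,\dots,\bar\mu_T].$$

**Assumption 1 (Sparse and diverse tasks).** Every $\mu_t$ has at most $s$ nonzero entries and satisfies $1\le\|\mu_t\|\le2$. Moreover, $\sigma_r^2(\bar M)\ge\kappa T/r$.

Let $s_\cup$ be the size of the union of the supports. Since $r$ of the means span the rest, $s_\cup\le rs$.

**Loss functions.** A classifier $\beta$ with $\|\beta\|\le1$ has loss $-y\langle\beta,x\rangle$. Under $\ell_\infty$ attacks of radius $\varepsilon$, its empirical loss on task $t$ is
$$\hat L_t^\varepsilon(\beta)=\frac1n\sum_{(x,y)\in S_t}\max_{\|u\|_\infty\le\varepsilon}-y\langle\beta,x+u\rangle=-\langle\beta,z_t\rangle+\varepsilon\|\beta\|_1 .$$

**Problem Setup.** The error of a representation $\hat W$ with at most $r$ orthonormal columns is
$$\mathrm{err}(\hat W)=\|(I-\hat W\hat W^\top)B\|_F .$$
It equals $\|\sin\Theta(\hat W,B)\|_F$ if $\hat W$ has $r$ columns, and is at least $1$ otherwise.

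On a target task with $m$ samples, one minimizes the clean empirical loss of $\hat Ww$ over $\|w\|\le1$. Let $\mathcal R$ be the excess risk of the result over the best unit vector. The representation error controls $\mathcal R$ from both sides, so we state all later results for $\mathrm{err}$.

**Lemma 1.** If the target mean has norm in $[1,2]$ and a uniformly random direction in the column space of $B$, then
$$\frac{\mathrm{err}(\hat W)^2}{2r}\le\mathbb E[\mathcal R\mid\hat W]\le\frac{4\,\mathrm{err}(\hat W)^2}{r}+\frac{2r}{m}.$$

## 3 The Limits of Task-by-Task Adversarial Training

### 3.1 Task-by-task algorithms

A *learner* is a measurable, possibly randomized, map $\mathcal A$ from data sets to $\mathbb R^p$. It is *symmetric* if $\mathcal A(QS)$ has the same law as $Q\mathcal A(S)$ for every data set $S$ and every signed permutation matrix $Q$. Here $Q$ acts on the inputs $x$.

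> **Algorithm 1: Task-by-task training**
>
> **Input:** $\{S_t\}_{t=1}^T$ and learners $\mathcal A_1,\dots,\mathcal A_T$ with independent randomness.
>
> Step 1: Compute $\hat\beta_t=\mathcal A_t(S_t)$ for every $t$.
>
> Step 2: Let $\hat W$ hold the top $r$ left singular vectors of $R=[\hat\beta_1,\dots,\hat\beta_T]$, omitting any with singular value zero.
>
> **Return** $\hat W$.

**Remark 1.** The standard and adversarial algorithms of Deng et al. are of this form, with symmetric learners. More generally, adversarial training is symmetric for any margin loss and any perturbation set invariant under signed permutations, provided ties are broken symmetrically. One may add invariant penalties, stop gradient descent from zero early, or tune the radius symmetrically on the task's own data.

Their pseudo-labeling algorithm is covered as well. A learner with $\tilde n$ extra unlabeled points is a learner on $n+\tilde n$ labeled points that ignores some labels.

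### 3.2 How much any symmetric learner can gain

**Assumption 2 (High dimension).** We have $s\ge2$ and $\max\{T,rs\}\le p^{1-\theta}$, and $p$ exceeds a sufficiently large constant.

Define
$$\psi=\frac{rs}{n}\log\Big(1+\frac{pr}{sT}\Big).$$

**Theorem 1.** Under Assumption 2, for every $n$ there is an instance with Gaussian noise that satisfies Assumption 1 and has the following property. For any symmetric learners, with probability at least $0.9$, Algorithm 1 has
$$\mathrm{err}(\hat W)^2\gtrsim\min\{1,\psi\}.$$

In this instance each task has one strong feature and $s-1$ weak ones. A single task cannot tell its weak features from the many irrelevant coordinates. If a learner suppresses them, the bias recurs across tasks and survives the SVD. If it keeps them, it must also keep noise on the irrelevant coordinates. The instance does not depend on the learners, so the bound holds even for a radius chosen with knowledge of the instance.

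### 3.3 How $\ell_\infty$-adversarial training attains the limit

**Theorem 2.** Suppose Assumption 1 holds, the noise is Gaussian, $T\le p$, $\psi\le1/256$, and $n\ge C\log T$ for a large constant $C$. Let $\hat\beta_t$ minimize $\hat L_t^\varepsilon$ over the unit ball, with
$$\varepsilon=2\sqrt{\frac1n\log\Big(1+\frac{pr}{sT}\Big)}.$$
Then with probability at least $0.9$, Algorithm 1 has $\mathrm{err}(\hat W)^2\lesssim\psi$.

**Task-by-task adversarial training vs. standard training.** If $T\ge pr/s$, then $\psi\asymp r^2p/(nT)$, which standard training already attains. No symmetric attack improves the worst-case rate there. If $sT\le p^{1-\theta}$, then $\psi\asymp rs\log p/n$. This is far below the standard bound, but $T$ tasks give the same rate as $2r$ tasks.

**Remark 2 (Theorem 2 of Deng et al.).** Take $r=1$, $T=s^2$, $p=s^4$, $n\asymp s^2$, and a bounded target sample size. Their theorem asserts $\mathrm{err}\lesssim(\log s)/s$. Theorem 1 gives $\mathrm{err}\gtrsim\sqrt{(\log s)/s}$ for every radius.

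Their sparsity assumption draws the coordinate signs independently, with an unspecified probability of being nonzero that we read as $s/p$. To meet it, draw one such sign pattern and place our instance on it. The support size lies in $[s/2,2s]$ with probability tending to one, and Theorem 1 applies conditionally by symmetry. If the patterns are also meant to be independent across tasks, the assumption is incompatible with rank one.

Their proof omits the bias of soft thresholding. This can shift each of the $s$ active coordinates by order $\varepsilon$, in the same direction in every task.

## 4 Joint Adversarial Training

We keep the loss and the attack, and let the tasks share their first layer during training.

> **Algorithm 2: Joint $\ell_\infty$-adversarial training**
>
> **Input:** $\{S_t\}_{t=1}^T$ and $\varepsilon$.
>
> Minimize $\sum_{t=1}^T\hat L_t^\varepsilon(Ww_t)$ over $W\in\mathbb O_{p\times r}$ and $\|w_t\|\le1$, subject to
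> $$\sum_{t=1}^Tw_tw_t^\top\succeq\frac{\kappa T}{4r}I_r.\tag{1}$$
>
> **Return** the matrix $\hat W$ of any global minimizer.

Constraint (1) asks the heads to be about as diverse as the tasks. The algorithm does not need to know $s$.

**Theorem 3.** Let $L=\log(pT)$. There are constants $C_1,C_2$ such that, under Assumption 1, if
$$\varepsilon=C_1\sqrt{\frac{rL}{nT}}\qquad\text{and}\qquad n\ge C_2r^2L,$$
then the following hold for Algorithm 2 with probability $1-O(p^{-10})$.

(a) For sub-Gaussian noise, $\displaystyle \mathrm{err}(\hat W)^2\lesssim\frac{r^2}{n}+\frac{r^2sL}{nT}$.

(b) For Gaussian noise, also $\displaystyle \mathrm{err}(\hat W)^2\lesssim\frac{r^2s_\cup L}{nT}$.

(c) If $nT\ge C_2r^2(p+sL)$, deleting constraint (1) does not change the minimizers.

Part (a) is the bound that Deng et al. stated for task-by-task training, with $s^2$ improved to $s$. Part (b) removes the term that does not decay with $T$. The next result shows how little room remains.

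**Proposition 1.** Under Assumption 2, for every estimator $\hat W$ there is an instance with Gaussian noise that satisfies Assumption 1 and on which, with probability at least $0.9$,
$$\mathrm{err}(\hat W)^2\gtrsim\min\Big\{1,\frac{r^2s\log p}{nT}\Big\}.$$

Thus, for Gaussian noise and under the conditions of both results, joint adversarial training is minimax optimal if $r$ is bounded. It is also optimal for every $r$ if $T\lesssim s\log p$.

**Joint vs. task-by-task adversarial training.** For bounded $r$, $sT\le p^{1-\theta}$ and $n\gg s\log p$, the two squared errors are of order $s\log p/(nT)$ and $s\log p/n$. In joint training a feature is tested against the pooled evidence of all tasks. A radius smaller by a factor of order $\sqrt T$ then suffices to suppress irrelevant features, and the bias shrinks with the radius.

**Remark 3.** The adversary is needed for this gain. At $\varepsilon=0$, with ties broken equivariantly, Algorithm 2 commutes with rotations. As in Ng (2004), its error on a sparse instance then has the same law as on every rotation of that instance. For $r=1$ and identical tasks, the usual lower bound for a dense Gaussian mean therefore applies, which is of order $\min\{1,p/(nT)\}$.

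## 5 Discussion

In this model, the value of adversarial training depends on where it is applied. Task by task, the $\ell_\infty$ attack is the best symmetric method but makes little use of additional tasks. Applied to a shared representation of bounded rank, it is optimal among all methods.

**Limitations.** Theorem 1 requires Assumption 2. It does not cover learners that favor particular coordinates, radii tuned on pooled data, or aggregation by sparse SVD. Theorem 3 concerns global minimizers of a nonconvex problem and gives no running time. For growing rank, its squared error can exceed the bound of Proposition 1 by a factor $\min\{r,\,1+T/(s\log p)\}$, and we do not close this gap.

# Appendix

**Outline.** Sections A to E prove the results in the order stated. We use standard Gaussian and sub-Gaussian tail bounds, the inequality $\|\bar u-\bar v\|\le2\|u-v\|/\|v\|$, and two published facts.

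**Fact 1** (a special case of Latała, 2005). If a $p\times T$ matrix $X$ with $T\le p$ has i.i.d. centered entries, then $\mathbb E\|X\|\lesssim\sqrt p\,(\mathbb EX_{11}^4)^{1/4}$.

Call a random matrix $E$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle A,E\rangle}\le e^{\sigma^2\|A\|_F^2/2}$ for all $A$. The matrix $Z-M$ has this property with $\sigma=n^{-1/2}$.

**Fact 2** (Talagrand's comparison inequality; Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Let $E$ be $\sigma$-sub-Gaussian, let $G$ have i.i.d. standard normal entries, and let $\mathcal T\ni0$ be a bounded set of matrices. With probability at least $1-2e^{-u^2}$,
$$\sup_{A\in\mathcal T}\langle A,E\rangle\lesssim\sigma\Big(\mathbb E\sup_{A\in\mathcal T}\langle A,G\rangle+u\sup_{A\in\mathcal T}\|A\|_F\Big).$$

## A Proof of Lemma 1

Let $\hat P=\hat W\hat W^\top$. Let $\mu$ be the target mean and $z$ the target average of $yx$. Any classifier $\hat Ww$ with $\|w\|\le1$ has
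$$\mathcal R\ge\|\mu\|(1-\|\hat P\bar\mu\|)\ge\tfrac12\|(I-\hat P)\bar\mu\|^2.$$
The fitted classifier is $\bar v$ with $v=\hat Pz$, so
$$\mathcal R=\tfrac12\|\mu\|\,\|\bar v-\bar\mu\|^2\le\frac{2\|v-\mu\|^2}{\|\mu\|}\le4\|(I-\hat P)\bar\mu\|^2+2\|\hat P(z-\mu)\|^2 .$$
The bound also holds if $v=0$, because $\mathcal R\le2\|\mu\|$. Finally, $\mathbb E\|\hat P(z-\mu)\|^2\le r/m$ and $\mathbb E\,\bar\mu\bar\mu^\top=BB^\top/r$. ∎

## B Proof of Theorem 1

### B.1 The instance

Put $k=s-1$ and choose disjoint sets $H_1,\dots,H_r\subset\{r+1,\dots,p\}$ of size $k$. Split the tasks into $r$ groups with sizes in $[T/(2r),2T/r]$. For $t$ in group $l$, set
$$\mu_t=e_l+\delta\mathbf 1_{H_l}.\tag{2}$$
Whenever $k\delta^2\le1$, this satisfies Assumption 1. Take the columns of $B$ to be the $r$ normalized means. For $j\in H_l$ we then have $B_{jl}=b:=\delta/\sqrt{1+k\delta^2}$, and $b^2\ge\delta^2/2$.

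In this section we choose
$$\xi=\frac{pr}{sT},\qquad c_0=\min\Big\{10^{-5},\frac{\theta^2}{16}\Big\},\qquad\delta^2=\min\Big\{\frac1k,\frac{c_0\log(1+\xi)}{4n}\Big\},\qquad\lambda=\sqrt n\,\delta .$$
Since $(1+\xi)^{c_0}\le1+c_0\xi$ and $1+\xi\le p$,
$$e^{4\lambda^2}-1\le c_0\xi,\qquad\lambda\le\tfrac12\sqrt{c_0\log p}.\tag{3}$$

Let $N$ be the set of coordinates outside all supports, so that $|N|\ge p/2$. Write $R_j\in\mathbb R^T$ for row $j$ of $R$, and $R_N$ for the submatrix of rows in $N$.

### B.2 From the SVD to a regression

The first lemma is deterministic. It takes one step of subspace iteration starting from the truth, and needs no control on the sizes of the $\hat\beta_t$.

**Lemma 2.** Suppose $\rho:=\mathrm{err}(\hat W)\le1/4$, and let $F=R^\top B$ have columns $F_1,\dots,F_r$.

(i) $F$ has rank $r$, and $Y=RF(F^\top F)^{-1}$ satisfies $\|Y-B\|_F\le3\rho$.

(ii) Fix $l$. Let $\Pi$ project onto the orthogonal complement of $\{F_{l'}:l'\ne l\}$, and put $h=\Pi F_l$. Then column $l$ of $Y$ is $Rh/\|h\|^2$, and $\|R\Pi\|\le2\|h\|$.

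*Proof.* (i) Since $\rho<1$, we have $\sigma_r(R)>0$. Write $RR^\top=\hat W\Sigma_1\hat W^\top+\hat W_\perp\Sigma_2\hat W_\perp^\top$, where $\|\Sigma_2\|\,\|\Sigma_1^{-1}\|\le1$. Then
$$F^\top F\succeq\sigma_r^2(R)\,B^\top\hat W\hat W^\top B\succeq\tfrac{15}{16}\sigma_r^2(R)\,I.\tag{4}$$

The column space of $B$ is that of $\hat W+\hat W_\perp K$, where $K=\hat W_\perp^\top B(\hat W^\top B)^{-1}$. The singular values of $K$ are the tangents of the principal angles, so $\|K\|_F\le\rho/\sqrt{1-\rho^2}\le1.04\rho$.

The column space of $Y$ is that of $RR^\top B$, and hence that of $\hat W+\hat W_\perp\Sigma_2K\Sigma_1^{-1}$. Its $\sin\Theta$ distance to $\hat W$ is therefore at most $\|K\|_F$. By the triangle inequality, its distance to $B$ is at most $2.04\rho\le0.51$.

Since $B^\top Y=I$, the singular values of $Y-B$ are the tangents of the angles between $Y$ and $B$. Thus $\|Y-B\|_F\le2.04\rho/\sqrt{1-0.51^2}\le3\rho$.

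(ii) The columns of $F(F^\top F)^{-1}$ form the dual basis of $F_1,\dots,F_r$, whose $l$-th member is $h/\|h\|^2$. This gives the formula. Also $h=Fa$ for some $a$ with $a_l=1$, so (4) gives $\|h\|^2\ge\frac{15}{16}\sigma_r^2(R)$.

Let $\Pi_0$ project onto the orthogonal complement of all columns of $F$. For a unit vector $v$ in its range, $B^\top Rv=0$, so $\|\hat W^\top Rv\|\le\rho\|Rv\|$. Moreover, $\|\hat W_\perp^\top Rv\|\le\sigma_r(R)$. Hence $\|R\Pi_0\|^2\le\frac{16}{15}\sigma_r^2(R)$.

By (i) and $B^\top Y=I$, each column of $Y$ has squared norm at most $1+9/16$. As $\Pi=\Pi_0+hh^\top/\|h\|^2$, we get
$$\|R\Pi\|^2\le\Big[\big(\tfrac{16}{15}\big)^2+\tfrac{25}{16}\Big]\|h\|^2\le4\|h\|^2.\qquad∎$$

### B.3 A weak feature is treated like an irrelevant one

Fix $l$ and $j\in H_l$. Define $\Pi$ and $h$ as in Lemma 2; they make sense for any $R$. Put
$$h_0=\Pi(F_l-bR_j)=h-b\,\Pi R_j .$$
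Both $\Pi$ and $h_0$ are functions of the rows of $R$ outside $J:=N\cup\{j\}$.

**Lemma 3.** With probability at least $0.95$,
$$|\langle R_j,h_0\rangle|\le\frac{\|R_Nh_0\|}{8\sqrt s}\qquad\text{and}\qquad\|\Pi R_j\|\le\frac{\|R\Pi\|}{8}.\tag{5}$$

*Proof.* Throughout, $o(1)$ tends to zero as $p\to\infty$ at a rate depending only on $\theta$.

*Step 1: condition on orbits.* Let $\zeta_t=\sqrt n\,z_t$ and $q=|J|$. Put $\lambda_t=\lambda$ for tasks in group $l$, and $\lambda_t=0$ otherwise. Let $\mathcal G$ be the group of signed permutations of the coordinates in $J$. It acts on a pair $(\zeta_t,\hat\beta_t)$ by applying the same element to both vectors.

Let $\mathcal F$ be the $\sigma$-field generated by the orbits of the $T$ pairs, taken separately. The pairs remain independent given $\mathcal F$. The objects $\Pi$, $h_0$ and
$$D=\mathrm{diag}(d_1,\dots,d_T),\qquad d_t=\|\hat\beta_{t,J}\|,$$
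are $\mathcal F$-measurable.

If entry $j$ of $\mu_t$ were zero, symmetry of the learner would make the law of $(\zeta_t,\hat\beta_t)$ invariant under $\mathcal G$. The true law has density $\exp(\lambda_t\zeta_{tj}-\lambda_t^2/2)$ with respect to that law. Averaging over $\mathcal G$ in Bayes' formula gives
$$\mathbb E[\hat\beta_{tj}\mid\mathcal F]=\frac{\sum_{i\in J}\hat\beta_{ti}\sinh(\lambda_t\zeta_{ti})}{\sum_{i\in J}\cosh(\lambda_t\zeta_{ti})},\qquad
\mathbb E[\hat\beta_{tj}^2\mid\mathcal F]=\frac{\sum_{i\in J}\hat\beta_{ti}^2\cosh(\lambda_t\zeta_{ti})}{\sum_{i\in J}\cosh(\lambda_t\zeta_{ti})}.$$

Define the $\mathcal F$-measurable quantities
$$\alpha_t=\frac1q\Big(\sum_{i\in J}\sinh^2(\lambda_t\zeta_{ti})\Big)^{1/2},\qquad\Lambda=\max_{t,\ i\in J}\cosh(\lambda_t\zeta_{ti}).$$
The denominators above are at least $q$. By Cauchy–Schwarz, the conditional mean is at most $\alpha_td_t$ in absolute value. The conditional second moment is at most $\Lambda d_t^2/q$. By conditional independence, every $\mathcal F$-measurable matrix $\Gamma$ with $T$ rows satisfies
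$$\mathbb E\big[\|\Gamma^\top R_j\|^2\mid\mathcal F\big]\le\|\alpha\|^2\|D\Gamma\|^2+\frac\Lambda q\|D\Gamma\|_F^2 .\tag{6}$$

*Step 2: bound the coefficients.* For $i\in J$, the variable $\zeta_{ti}$ is normal with variance $1$ and mean $0$ or $\lambda_t$. Hence $\mathbb E\sinh^2(\lambda_t\zeta_{ti})\le(e^{4\lambda_t^2}-1)/2$. By (3),
$$\mathbb E\|\alpha\|^2\le\frac{2T}{r}\cdot\frac{c_0\xi}{2q}\le\frac{2c_0}{s}.$$

With probability $1-o(1)$, all these variables satisfy $|\zeta_{ti}|\le\lambda+3\sqrt{\log p}$. In that case (3) gives $\Lambda\le p^{2\sqrt{c_0}}\le p^{\theta/2}$. So the event $\mathcal E=\{\Lambda\le p^{\theta/2}\}\in\mathcal F$ has probability $1-o(1)$. On $\mathcal E$, Assumption 2 gives $\Lambda/q\le c_0/\max\{s,T\}$.

Apply (6) with $\Gamma=h_0$ and with $\Gamma=\Pi$, using $\|D\Pi\|_F^2\le T\|D\Pi\|^2$. With the convention $0/0=0$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{\langle R_j,h_0\rangle^2}{\|Dh_0\|^2}\Big]\le\frac{3c_0}{s},\qquad\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{\|\Pi R_j\|^2}{\|D\Pi\|^2}\Big]\le3c_0 .$$
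By Markov's inequality, outside an event of probability $1536c_0+o(1)$,
$$|\langle R_j,h_0\rangle|\le\frac{\|Dh_0\|}{16\sqrt s},\qquad\|\Pi R_j\|\le\frac{\|D\Pi\|}{16}.\tag{7}$$

*Step 3: noise on irrelevant coordinates does not cancel.* We claim that for any $\mathcal F$-measurable $v\in\mathbb R^T$,
$$\mathbb P\big(\|Dv\|>2\|R_Nv\|\big)=o(1).\tag{8}$$
Let
$$U=\sum_tv_t^2\|\hat\beta_{t,N}\|^2=\|Dv\|^2-\sum_tv_t^2\hat\beta_{tj}^2.$$
The last sum has conditional mean at most $(\Lambda/q)\|Dv\|^2$, and $\Lambda/q=o(1)$ on $\mathcal E$. Therefore $U\ge\|Dv\|^2/2$ with probability $1-o(1)$.

Now apply an independent uniform signed permutation of $N$ to each pair. This preserves the true joint law, because all means vanish on $N$. It changes neither $v$ nor $U$. We have
$$\|R_Nv\|^2=U+2\sum_{t<t'}v_tv_{t'}\langle\hat\beta_{t,N},\hat\beta_{t',N}\rangle .$$
Over the random permutations, the inner products are centered and uncorrelated, with variances $\|\hat\beta_{t,N}\|^2\|\hat\beta_{t',N}\|^2/|N|$. So $\|R_Nv\|^2$ has mean $U$ and variance at most $2U^2/|N|$. By Chebyshev's inequality, it is below $U/2$ with probability at most $8/|N|$. This proves (8).

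Apply (8) with $v=h_0$ and with $v=\Pi w$, where $w$ is an $\mathcal F$-measurable top right singular vector of $D\Pi$. This gives $\|Dh_0\|\le2\|R_Nh_0\|$ and $\|D\Pi\|\le2\|R\Pi\|$. Together with (7), these imply (5). The total failure probability is at most $1536c_0+o(1)\le0.05$. ∎

### B.4 Conclusion

Call a weak coordinate $j$ *good* if (5) holds for it. By Lemma 3 and Markov's inequality, with probability at least $0.9$ at least $rk/2$ coordinates are good. We work on this event. If $\rho>1/4$ there is nothing to prove, so assume $\rho\le1/4$.

Let $j\in H_l$ be good. Lemma 2 and (5) give $\|\Pi R_j\|\le\|h\|/4$, and hence
$$\|R_Nh_0\|\le\|R_Nh\|+b\|R\Pi\|\,\|\Pi R_j\|\le\big(\|Y_{N,l}\|+b/2\big)\|h\|^2 .$$
It follows that
$$Y_{jl}=\frac{\langle R_j,h_0\rangle+b\|\Pi R_j\|^2}{\|h\|^2}\le\frac{\|Y_{N,l}\|}{8\sqrt s}+\frac b8 .$$
Thus $\frac78b\le|Y_{jl}-b|+\|Y_{N,l}\|/(8\sqrt s)$. By Cauchy–Schwarz,
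$$\frac{b^2}{2}\le(Y_{jl}-B_{jl})^2+\frac{\|Y_{N,l}\|^2}{s}.$$

Sum over the good coordinates. Each $l$ occurs at most $s$ times and $B$ vanishes on $N$, so
$$\frac{rkb^2}{4}\le\|Y-B\|_F^2\le9\rho^2.$$
Hence $\rho^2\ge rk\delta^2/72\gtrsim\min\{1,\psi\}$. ∎

## C Proof of Theorem 2

Let $\phi(u)=\mathrm{sign}(u)(|u|-\varepsilon)_+$, applied entrywise, and let $\xi=pr/(sT)$. Whenever $\phi(z_t)\ne0$, the minimizer is $\hat\beta_t=\phi(z_t)/\|\phi(z_t)\|$. Write
$$\phi(Z)=M+X+A,\qquad X=\phi(Z-M).$$
The matrix $A$ vanishes wherever $M$ does. Its entries are at most $2\varepsilon$ in absolute value, because $|\phi(u)-u|\le\varepsilon$. So every column satisfies $\|A_t\|\le2\varepsilon\sqrt s\le4\sqrt\psi\le1/4$.

*Noise.* The entries of $X$ are i.i.d. and symmetric. Put $\tau=\varepsilon\sqrt n$. For standard normal $g$ and $u\ge0$, we have $\mathbb P(|g|>\tau+u)\le2e^{-\tau^2/2}e^{-u^2/2}$. Hence $\mathbb EX_{11}^4\lesssim n^{-2}(1+\xi)^{-2}$. By Fact 1 and Markov's inequality, with probability at least $0.95$,
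$$r\|X\|^2\lesssim\frac{rp}{n(1+\xi)}=\frac{sT}{n}\cdot\frac{\xi}{1+\xi}\le\frac{sT}{n}\log(1+\xi).\tag{9}$$
The quantity $\|A\|_F^2\le4\varepsilon^2sT$ obeys the same bound.

*Normalization.* The norm $\|\mu_t+X_t\|$ is an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector. Its second moment is $\nu_t^2=\|\mu_t\|^2+p\,\mathbb EX_{11}^2$. By Gaussian concentration and $n\ge C\log T$, with probability at least $0.95$ it lies within $1/4$ of $\nu_t$ for every $t$.

On this event $\|\phi(z_t)\|\in[\nu_t/2,3\nu_t/2]$, since $\nu_t\ge1$. The $\nu_t$ differ by a factor of at most $2$. So $D=\mathrm{diag}(1/\|\phi(z_t)\|)$ has condition number at most $6$.

*SVD.* Let $\hat R=\hat W\hat W^\top R$, a best rank-$r$ approximation of $R=(M+X+A)D$. Put $\Delta=\hat R-MD$, which has rank at most $2r$. Expanding $\|R-\hat R\|_F^2\le\|R-MD\|_F^2$ gives
$$\|\Delta\|_F^2\le2\langle\Delta,(X+A)D\rangle\le2\|\Delta\|_F\|D\|\big(\sqrt{2r}\,\|X\|+\|A\|_F\big).$$
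On the other hand,
$$\mathrm{err}(\hat W)\,\sigma_r(MD)\le\|(I-\hat W\hat W^\top)MD\|_F\le\|\Delta\|_F,$$
and $\sigma_r(MD)\ge\sqrt{\kappa T/r}\,\min_tD_{tt}$. With (9), these give $\mathrm{err}(\hat W)^2\lesssim\frac rT\cdot\frac{sT}{n}\log(1+\xi)=\psi$. ∎

With $\varepsilon=0$ we have $A=0$ and $\|X\|\lesssim\sqrt{p/n}$. The same argument then gives the bound $r^2p/(nT)$ for standard training.

## D Proof of Theorem 3

Put $\sigma=n^{-1/2}$ and $a=\sqrt{4r/(\kappa T)}$. In terms of the matrix $\beta=[Ww_1,\dots,Ww_T]$, Algorithm 2 maximizes $\langle\beta,Z\rangle-\varepsilon\|\beta\|_1$ over
$$\mathcal K=\{\beta\in\mathbb R^{p\times T}:\ \mathrm{rank}\,\beta=r,\ \ \|\beta_t\|\le1\text{ for all }t,\ \ \sigma_r(\beta)\ge1/a\}.$$

Let $V_\beta$ be the projector onto the row space of $\beta$. For $\beta,\beta'\in\mathcal K$,
$$\|V_\beta e_t\|\le a\|\beta e_t\|\le a,\qquad\|V_\beta-V_{\beta'}\|=\|V_\beta(I-V_{\beta'})\|\le a\|\beta-\beta'\|_F.\tag{10}$$
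Let $\mathcal V$ be the set of rank-$r$ orthogonal projectors on $\mathbb R^T$ whose columns have norm at most $a$.

The usual lasso argument needs $\varepsilon$ to exceed every entry of the noise, which fails here. Projecting the noise onto the row space of the heads shrinks its entries by the factor $a$. The next lemma lets us do this for heads that depend on the data.

**Lemma 4.** Let $E$ be a $\sigma$-sub-Gaussian $p\times T$ matrix, and fix $V_0\in\mathcal V$. With probability $1-O(p^{-10})$, for all $V\in\mathcal V$ and all $\Delta\in\mathbb R^{p\times T}$,
$$\langle\Delta,EV\rangle\le C\sigma\Big[a\sqrt L\,\|\Delta\|_1+\big(1+\sqrt{rTL}\,\|V-V_0\|\big)\|\Delta\|_F\Big].$$

*Proof.* Put $u=\sqrt{rTL}$. Entrywise tail bounds give, with the required probability,
$$\|EV_0\|_\infty\lesssim\sigma a\sqrt L,\qquad\|E\|_F\lesssim\sigma\sqrt{pTL}.$$
Each $V$ equals $UU^\top$ for some $U\in\mathbb O_{T\times r}$. A volume argument therefore gives a net $\mathcal V'\subset\mathcal V$ of operator-norm radius $(pT)^{-2}$ with $\log|\mathcal V'|\lesssim u^2$.

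Fix $V'\in\mathcal V'$ and put $A=V'-V_0$. Apply Fact 2 to
$$\mathcal T=\{\Delta A:\ a\sqrt L\,\|\Delta\|_1+u\|A\|\,\|\Delta\|_F\le1\}.$$
This set has Frobenius radius at most $1/u$. The entries of $GA$ have standard deviation at most $2a$, so its Gaussian width is at most $\mathbb E\|GA\|_\infty/(a\sqrt L)\lesssim1$.

Take a large multiple of $u$ as the deviation parameter, and use a union bound. By homogeneity, for all $V'\in\mathcal V'$ and all $\Delta$,
$$\langle\Delta,E(V'-V_0)\rangle\lesssim\sigma\big(a\sqrt L\,\|\Delta\|_1+u\|V'-V_0\|\,\|\Delta\|_F\big).$$

For general $V$, take its nearest net point $V'$ and write $V=V_0+(V'-V_0)+(V-V')$. The first part contributes at most $\|EV_0\|_\infty\|\Delta\|_1$. For the second, use $u\|V'-V_0\|\le u\|V-V_0\|+1$. The third contributes at most $(pT)^{-2}\|E\|_F\|\Delta\|_F\lesssim\sigma\|\Delta\|_F$. ∎

**The comparison point.** Let $P=BB^\top$ and $E=(I-P)Z=(I-P)(Z-M)$. Then $E$ is $\sigma$-sub-Gaussian. Set $M^\circ=M$ for part (a), and $M^\circ=PZ$ for part (b). Let $\beta^\circ$ be $M^\circ$ with its columns normalized.

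For (a), Assumption 1 gives $\beta^\circ=\bar M\in\mathcal K$.

For (b), with probability $1-O(p^{-10})$,
$$\max_t\|Pz_t-\mu_t\|\le C\sqrt{(r+L)/n}\le\tfrac14\sqrt{\kappa/r}.$$
Then $\|\beta^\circ-\bar M\|_F\le\frac12\sqrt{\kappa T/r}$, so Weyl's inequality gives $\beta^\circ\in\mathcal K$.

In both cases the columns of $M^\circ$ have norm at least $1/2$. In both cases $\beta^\circ$ is also independent of $E$: it is deterministic in (a), and $PZ$ and $(I-P)Z$ are independent in (b). We may therefore apply Lemma 4 conditionally, with $V_0=V_{\beta^\circ}$.

**The basic inequality.** Let $\hat\beta$ be a maximizer. Put $\Delta=\hat\beta-\beta^\circ$ and $d=\|\Delta\|_F$. Since $\|\hat\beta_t\|\le1=\|\beta^\circ_t\|$,
$$-\langle\Delta,M^\circ\rangle=\sum_t\|M^\circ_t\|\big(1-\langle\hat\beta_t,\beta_t^\circ\rangle\big)\ge\frac{d^2}{4}.$$
Now use $Z=M^\circ+(PZ-M^\circ)+E$ and the optimality of $\hat\beta$ to get
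$$\frac{d^2}{4}\le d\,\|PZ-M^\circ\|_F+\langle\Delta,E\rangle+\varepsilon\big(\|\beta^\circ\|_1-\|\hat\beta\|_1\big).\tag{11}$$

The columns of $E$ and of $EV_{\hat\beta}$ are orthogonal to the column space of $B$, which contains the columns of $\beta^\circ$. Hence
$$\langle\Delta,E\rangle=\langle\hat\beta,E\rangle=\langle\hat\beta,EV_{\hat\beta}\rangle=\langle\Delta,EV_{\hat\beta}\rangle .$$
Choose $C_1$ so that $\varepsilon\ge C\sigma a\sqrt L$. Lemma 4 and (10) give
$$\langle\Delta,E\rangle\le\varepsilon\|\Delta\|_1+C\sigma d+C\sigma a\sqrt{rTL}\,d^2 .$$
The coefficient of $d^2$ equals $2Cr\sqrt{L/(\kappa n)}$, which is at most $1/8$ when $C_2$ is large.

Let $\Omega$ be the support of $\beta^\circ$. Then
$$\|\Delta\|_1+\|\beta^\circ\|_1-\|\hat\beta\|_1\le2\|\Delta_\Omega\|_1\le2\sqrt{|\Omega|}\,d.$$
So (11) yields $d\lesssim\|PZ-M^\circ\|_F+\varepsilon\sqrt{|\Omega|}+\sigma$. Also,
$$\mathrm{err}(\hat W)\,\sigma_r(\beta^\circ)\le\|(I-\hat W\hat W^\top)\beta^\circ\|_F\le d.$$
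Therefore
$$\mathrm{err}(\hat W)^2\lesssim\frac rT\Big(\|PZ-M^\circ\|_F^2+\frac{rL}{nT}|\Omega|+\frac1n\Big).\tag{12}$$

**Part (a).** Here $|\Omega|\le sT$. The matrix $B^\top(Z-M)$ is $\sigma$-sub-Gaussian and has $rT$ entries. So $\|PZ-M\|_F^2\lesssim(rT+L)/n$ with probability $1-O(p^{-10})$. Substituting into (12) gives (a).

**Part (b).** Here $PZ=M^\circ$. The rows of $B$ vanish outside the union of the supports, so $|\Omega|\le s_\cup T$. Substituting into (12) gives (b).

**Part (c).** Let $\hat\beta$ be any maximizer without constraint (1), and put $d=\|\hat\beta-\bar M\|_F$. The difference has rank at most $2r$. Comparing with $\bar M$ as above gives
$$\frac{d^2}{2}\le d\big(\sqrt{2r}\,\|Z-M\|+\varepsilon\sqrt{sT}\big).$$
By Fact 2, $\|Z-M\|\lesssim\sqrt{(p+T)/n}$ with probability $1-O(p^{-10})$. Thus $d^2\lesssim r(p+T+sL)/n$.

When $C_2$ is large, the two sample size conditions give $d^2\le\kappa T/(4r)$. Weyl's inequality then gives $\hat\beta\in\mathcal K$. Every unconstrained optimizer is thus feasible for the constrained problem, so the two problems have the same optimizers. ∎

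## E Proof of Proposition 1

Let $k=s-1$. Choose $rk$ disjoint cells of size $K=\lfloor(p-r)/(rk)\rfloor\ge p^\theta/2$ in $\{r+1,\dots,p\}$, and assign $k$ cells to each group of tasks. A word $\omega\in\{1,\dots,K\}^{rk}$ selects one coordinate in each cell. This defines sets $H_l$, and hence an instance of the form (2). Let $P_\omega$ be the projector onto the span of its means. We take
$$\delta^2=\min\Big\{\frac1k,\frac{c\,r\log p}{nT}\Big\}$$
for a small constant $c$.

A Hamming ball of radius $rk/2$ contains at most $2^{rk}K^{rk/2}$ words. Greedy packing therefore gives a set $\mathcal C$ of words at pairwise distance at least $rk/2$, with
$$\log|\mathcal C|\ge\frac{rk}{2}\log\frac K4\gtrsim rk\log p.$$

Each cell in which $\omega$ and $\omega'$ differ contributes four entries of size $\delta/(1+k\delta^2)\ge\delta/2$ to $P_\omega-P_{\omega'}$. So distinct words of $\mathcal C$ give subspaces at squared $\sin\Theta$ distance
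$$\tfrac12\|P_\omega-P_{\omega'}\|_F^2\ge\frac{rk\delta^2}{4}.$$

The Kullback–Leibler divergence between two of these instances is $\frac n2\sum_t\|\mu_t-\mu_t'\|^2\le nTk\delta^2$. By Fano's inequality, every rule for identifying $\omega\in\mathcal C$ errs, for some $\omega$, with probability at least
$$1-\frac{nTk\delta^2+\log2}{\log|\mathcal C|}\ge0.9,$$
when $c$ is small and $p$ is large.

We may assume that $\hat W$ has $r$ columns, since adding columns only reduces the error. Apply the bound above to the rule that picks the subspace nearest to $\hat W$. Whenever this rule errs,
$$\mathrm{err}(\hat W)^2\ge\frac{rk\delta^2}{16}\gtrsim\min\Big\{1,\frac{r^2s\log p}{nT}\Big\}.\qquad∎$$
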